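# Facets of Knapsack Polytopes with Few Different Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** A knapsack constraint is sparse if its items have only a small number $\sigma$ of different weights. Hojny and Roy showed that the lifted cover inequalities of such a knapsack fall into polynomially many classes of equivalent inequalities. Lifted covers provide only some of the facets of a knapsack polytope, however.

We ask whether all facets inherit the sparsity of the constraint. We show that a facet-defining inequality has at most $2^\sigma-1$ different coefficients, regardless of the number $n$ of items and the size of the weights. For fixed $\sigma\ge2$, it follows that facet coefficients are at most $n^{2^\sigma-2}$, and that the facets form at most $n^{2^\sigma-\sigma-1+o(1)}$ equivalence classes. A complete description of the polytope can thus be listed, up to symmetry, in polynomial time.

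We then construct knapsacks showing that the number $2^\sigma-1$ and both exponents are exact for every $\sigma\ge2$. For $\sigma\ge 3$, lifted covers make up a vanishing fraction of the facet classes of these knapsacks.

## 1 Introduction

For positive integers $a_1,\dots,a_n$ and $\beta$, the *knapsack polytope* $P^{a,\beta}$ is the convex hull of $K^{a,\beta}=\{x\in\{0,1\}^n: a^\top x\le\beta\}$. Its facets are the strongest cutting planes that one row of a binary program can provide. In general they are hard to handle. Even recognizing a facet is $\mathsf{D}^p$-complete [5].

Hojny and Roy [9] found that about 41% of the knapsacks arising in MIPLIB 2017 have at most four different weights. For a fixed number $\sigma$ of weights, they group the lifted cover inequalities (LCIs) into polynomially many equivalence classes and separate each class by sorting. The grouping relies on the explicit form of LCIs, but the sorting step works for any inequality.

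This leads to the question of this article: *are all facets of a sparse knapsack sparse themselves, and how many classes do they form?* Symmetry alone does not answer it. Items of equal weight can receive different coefficients in a facet, and a priori the number of such coefficients could grow with $n$.

We determine the worst case of three quantities for every fixed $\sigma\ge2$.

| | general $\sigma$ | $\sigma=2$ | $\sigma=3$ | $\sigma=4$ |
|---|---|---|---|---|
| different coefficients in a facet | $2^\sigma-1$ | $3$ | $7$ | $15$ |
| largest coefficient, up to a constant factor | $n^{2^\sigma-2}$ | $n^2$ | $n^6$ | $n^{14}$ |
| facet classes, up to a polylogarithmic factor | $n^{2^\sigma-\sigma-1}$ | $n$ | $n^4$ | $n^{11}$ |

Section 2 proves the upper bounds (Theorem 1), and Section 3 constructs knapsacks that attain them (Theorem 7). Section 4 extends the separation scheme of [9] from LCIs to all facets and compares the two families.

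**Related Literature.** Facets from covers go back to the 1970s [1, 2]; see [10] for a survey. The closest predecessor of our work, besides [9], is Weismantel's complete description for two different weights, which uses Hilbert bases [14]. Other complete descriptions require the weights to lie in special ranges [4, 15]. For three or more arbitrary weights, we know of no earlier bound on the number of different facet coefficients that is independent of $n$ and of the weights, and of no polynomial bound on the number of facet classes. Optimization is fixed-parameter tractable in $\sigma$ [7], but this does not reveal the structure of the facets. Chen and Zhu [5] recognize facets in polynomial time if the inequality has a bounded number of different coefficients. Theorem 1 shows that every facet of a sparse knapsack has this property.

We borrow three ideas. Pairing integer points of equal parity is the argument of Doignon [6], Bell [3], and Scarf [12]. Lemma 5 is a variant of the vertex count of Hayes and Larman [8]. Approximating a lattice by adding a shifted identity to a scaled triangular matrix, as in Section 3.3, appears in [13].

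**Basic Definitions and Notation.** We write $[n]=\{1,\dots,n\}$, $x(V)=\sum_{i\in V}x_i$, and $t_+=\max\{t,0\}$. We assume $a_i\le\beta$ for all $i$, so $P^{a,\beta}$ is full-dimensional. The different weights are $w_1<\dots<w_\sigma$, and $W_j=\{i:a_i=w_j\}$ is a *weight class*. Two inequalities are *equivalent* if they agree after positive scaling and a permutation of the items within the weight classes.

A facet is *nontrivial* if it is not defined by a variable bound. Its inequality is then violated by some point of $\{0,1\}^n$, since it would otherwise define a facet of the cube. A *tight point* of a valid inequality is a point of $K^{a,\beta}$ that satisfies it with equality. Finally, we set
$$E(\sigma)=2^\sigma-\sigma-1 .$$

## 2 Sparse Knapsacks Have Sparse Facets

The *blocks* of an inequality $\alpha^\top x\le\delta$ are the maximal sets of items that share both their weight $a_i$ and their coefficient $\alpha_i$. The goal of this section is to bound the number of blocks of a facet. The other two upper bounds follow from this one.

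**Theorem 1.** *Let $K^{a,\beta}$ have $n$ items and $\sigma\ge2$ different weights.*

1. *An inequality defining a nontrivial facet of $P^{a,\beta}$ has at most $2^\sigma-1$ blocks, and hence at most $2^\sigma-1$ different coefficients.*
2. *When scaled to coprime integers, its coefficients are at most $n^{2^\sigma-2}$.*
3. *The nontrivial facets form at most $n^{E(\sigma)}(2\log_2n+2)^{4^\sigma}$ equivalence classes.*

Section 2.1 relates facets to blocks, and Section 2.2 contains the proof.

### 2.1 Background on Blocks

Let $\alpha^\top x\le\delta$, with $\alpha\neq0$, be a valid inequality with blocks $V_1,\dots,V_r$. The *block vector* of $x$ is $y(x)=(x(V_1),\dots,x(V_r))$. We have $\alpha^\top x=\bar\alpha^\top y(x)$, where $\bar\alpha\in\mathbb R^r$ lists the coefficients of the blocks. A point $x$ *splits* a block $V$ if $0<x(V)<|V|$.

**Lemma 2.** *If $\alpha^\top x\le\delta$ defines a facet, then the block vectors of its tight points affinely span the hyperplane $\bar\alpha^\top y=\delta$. The converse holds if every block is split by a tight point.*

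*Proof.* The map $y$ sends the hyperplane $\alpha^\top x=\delta$ onto the hyperplane $\bar\alpha^\top y=\delta$. This gives the first claim.

For the converse, let all tight points satisfy $\gamma^\top x=\gamma_0$. Permutations within a block preserve tightness. For distinct items $i,i'$ of one block, there is thus a tight point with $x_i=1$ and $x_{i'}=0$. Swapping the two entries shows $\gamma_i=\gamma_{i'}$. The equation therefore depends only on $y(x)$, so it is a multiple of $\bar\alpha^\top y(x)=\delta$. ∎

The following example shows that a facet can have many more coefficients than there are weights.

**Example 3.** Consider the knapsack
$$4x(W_1)+63x(W_2)+108x(W_3)\le792,\qquad |W_1|=11,\quad |W_2|=13,\quad |W_3|=7 .$$
Cut $W_1$ into $V_1,V_2$ of sizes $5,6$, and cut $W_2$ into $V_3,\dots,V_6$ of sizes $3,3,4,3$. We claim that
$$13x(V_1)+10x(V_2)+177x(V_3)+176x(V_4)+175x(V_5)+174x(V_6)+301x(W_3)\le2212$$
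defines a facet.

All of $W_1$ contributes $125<174$ to the left-hand side. For given $x(W_3)$, the maximum is therefore found by filling the knapsack first from $W_2$ and then from $W_1$:

| $x(W_3)$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|---|
| $x(W_2)$ | 12 | 10 | 9 | 7 | 5 | 4 | 2 | 0 |
| $x(W_1)$ | 9 | 11 | 2 | 6 | 11 | 0 | 4 | 9 |
| maximum | 2212 | 2185 | 2212 | 2212 | 2212 | 2212 | 2212 | 2212 |

The inequality is thus valid, and every block is split by one of the seven tight points shown. Their block vectors are affinely independent, which we verify in more convenient coordinates in Example 10. Lemma 2 then proves the claim.

### 2.2 Proof of Theorem 1

The *parity* of $x\in\{0,1\}^n$ is the vector $(x(W_1),\dots,x(W_\sigma))$ modulo 2. If $x$ and $x'$ have the same parity, then each set $D_j=\{i\in W_j:x_i\ne x'_i\}$ has even size. A *mean* of $x$ and $x'$ is a binary vector $u$ that agrees with $x$ outside $D_1\cup\dots\cup D_\sigma$ and selects exactly half of each $D_j$. Every mean has weight $\frac12(a^\top x+a^\top x')$. If $u$ is a mean, then so is $x+x'-u$.

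**Lemma 4.** *Let $\alpha^\top x\le\delta$ define a nontrivial facet.*

1. *If two tight points $x,x'$ have the same parity, then $y(x)+y(x')=2y(u)$ for some tight point $u$.*
2. *At least one parity is attained by no tight point.*

*Proof.* For the first part, let $u$ be a mean and $u'=x+x'-u$. Both points are feasible and $\alpha^\top u+\alpha^\top u'=2\delta$. Hence every mean is tight. Comparing two means that differ by a swap within $D_j$ shows that $\alpha$ is constant on $D_j$. Thus each $D_j$ lies in one block, and $y(u)=y(u')$.

For the second part, let $x^*$ have minimum weight among the binary points that violate the inequality. Then $a^\top x^*>\beta$. Suppose that a tight point $x$ has the parity of $x^*$, and let $u$ be a mean of the two. Both $u$ and $x+x^*-u$ are lighter than $x^*$, and at least one of them violates the inequality. This contradicts the choice of $x^*$. ∎

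To count facets, we also need to know that an integer knapsack in few variables has few vertices. For an integer $t\in[0,m]$, let its *label* record whether $t\le m/2$, together with the bit length of $\min\{t,m-t\}$. The bit length of $0$ is $0$. Vectors are labeled coordinatewise.

**Lemma 5** (cf. [8])**.** *Let $m_1,\dots,m_r\in[n]$ and $Y=\{y\in\mathbb Z^r:0\le y_i\le m_i,\ \bar a^\top y\le\beta\}$. Every vertex of $\operatorname{conv}(Y)$ is the unique maximizer of $\bar a^\top y$ among the points of $Y$ with its label. In particular, there are at most $(2\log_2n+2)^r$ vertices.*

*Proof.* If $t,t'\le m/2$ have the same bit length, then $0\le2t-t'\le m$. By the symmetry $t\mapsto m-t$, this holds whenever $t$ and $t'$ have the same label.

Now let $y\ne y'$ in $Y$ have the same label and $\bar a^\top y\le\bar a^\top y'$. Then $2y-y'\in Y$, so $y$ is not a vertex. Finally, each coordinate has at most $2\log_2n+2$ labels. ∎

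*Proof of Theorem 1.* Consider a nontrivial facet with $r$ blocks and fix a tight point $x^0$. Let $\Lambda\subseteq\mathbb Z^r$ be the lattice generated by the vectors $y(x)-y(x^0)$, where $x$ is tight. By Lemma 2, it has rank $r-1$. Thus $\Lambda/2\Lambda$ is a vector space of dimension $r-1$ over $\mathbb F_2$.

If $x$ and $x'$ are tight and have the same parity, Lemma 4 gives
$$y(x)-y(x')=2\big(y(u)-y(x')\big)\in2\Lambda .$$
The image of $y(x)-y(x^0)$ in $\Lambda/2\Lambda$ therefore depends only on the parity of $x$. At most $2^\sigma-1$ parities occur, and the parity of $x^0$ gives zero. Hence $r-1\le2^\sigma-2$, which is Part 1.

For Part 2, choose $r-1$ linearly independent vectors $y(x)-y(x^0)$ as the rows of a matrix. Each has Euclidean norm at most $n$ and is orthogonal to $\bar\alpha$. The signed maximal minors of this matrix form a nonzero integer multiple of the primitive vector $\bar\alpha$. By Hadamard's inequality, their absolute values are at most $n^{r-1}$.

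For Part 3, order each weight class, and represent each class of facets by the inequality whose coefficients are non-increasing in this order. Its blocks arise by cutting the weight classes at $r-\sigma\le E(\sigma)$ of the $n-\sigma$ possible positions. There are at most $n^{E(\sigma)}$ such partitions.

For a fixed partition, $y(P^{a,\beta})$ is a polytope as in Lemma 5. By Lemma 2, $\bar\alpha^\top y\le\delta$ defines one of its facets. Such a facet is determined by $r$ vertices, which leaves at most $(2\log_2n+2)^{r^2}$ possibilities. ∎

**Remark 6.** Parts 1 and 2 hold for every full-dimensional polytope $\operatorname{conv}\{x\in\{0,1\}^n:Ax\le b\}$ where $A$ has $\sigma$ different columns. Columns take the role of weights, and $x^*$ in Lemma 4 is chosen to minimize the largest entry of $Ax^*-b$.

## 3 Knapsacks That Attain the Bounds

The parity argument might look wasteful, since it allows exponentially many coefficients for only $\sigma$ weights. In this section, we show that nothing is lost.

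**Theorem 7.** *For every $\sigma\ge2$ there is $c>0$ such that, for all sufficiently large $n$, some knapsack with $n$ items and $\sigma$ different weights has the following properties.*

1. *It has at least $c\,n^{E(\sigma)}$ pairwise non-equivalent facets, each with exactly $2^\sigma-1$ different coefficients, all of them positive.*
2. *For one of these facets, all coefficients are at least $c\,n^{2^\sigma-2}$ in every integral scaling.*

We first ignore the integrality of weights and block sizes and describe the required geometry by what we call a template (Section 3.1). Section 3.2 builds templates in all dimensions, and Section 3.3 turns them into knapsacks.

### 3.1 Templates

For a linear form $\ell$ and $b\in\mathbb R$, we call $(\ell(z)-b)_+$ a *hinge*. Its *step* is the indicator function of $\ell(z)>b$.

A *$d$-template* consists of:

- a set $Z\subseteq\mathbb Z^d$ of $2^d$ points with a distinguished point $z^*$, where we write $T=Z\setminus\{z^*\}$;
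- real linear forms $\ell_2,\dots,\ell_d$ on $\mathbb R^d$;
- distinct pairs $(j_e,b_e)\in\{2,\dots,d\}\times\mathbb R$ for $e\in[E(d)]$, where $b_e$ is called a *breakpoint* of $\ell_{j_e}$.

Its $2^d$ *basis functions* are $1,z_1,\dots,z_d$ and the hinges $(\ell_{j_e}(z)-b_e)_+$. We require four properties.

- **(T1)** The points of $Z$ are vertices of $\operatorname{conv}(Z)$, and this polytope contains no other integer point.
- **(T2)** No value $\ell_j(z)$ with $z\in Z$ is a breakpoint of $\ell_j$. Each open interval into which these breakpoints cut $\mathbb R$ contains $\ell_j(z)$ for some $z\in T$.
- **(T3)** The basis functions are linearly independent on $Z$. In their unique combination $h$ with $h=0$ on $T$ and $h(z^*)=-1$, every hinge has a positive coefficient.
- **(T4)** The functions $1,z_1,\dots,z_d$ and the $E(d)$ steps span all functions on $T$.

A template is *separated* if any two points of $T$ differ in some step.

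The points of $T$ will become tight points, and the convex function $h$ will become the slack of the facet. The point $z^*$ accounts for the missing parity in Lemma 4. Property (T4) is needed only for the size of the coefficients, and separation only for the induction.

**Observation 8.** A template remains a template under a unimodular change of coordinates, under positive scaling of a form together with its breakpoints, and under small perturbations of the forms and breakpoints. Such perturbations leave the steps on $Z$ unchanged, and the coefficients of $h$ vary continuously.

Although (T1)–(T4) concern only $2^d$ points, they control $h$ on a whole half of the lattice.

**Lemma 9.** *Let $s$ be a linear form with $s(z)>s(z^*)$ for all $z\in T$. Then $h(p)\ge0$ for all $p\in\mathbb Z^d$ with $s(p)>s(z^*)$.*

*Proof.* By (T1), no two points of $Z$ are congruent modulo 2. Hence $Z$ meets every residue class of $\mathbb Z^d$ modulo 2.

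A counterexample $p$ is not in $Z$, and so it is not in $\operatorname{conv}(Z)$. Choose one at minimum distance from $\operatorname{conv}(Z)$, and let $z\in Z$ be congruent to it. Since $h$ is convex, $h(z)\le0$, and $s(z)\ge s(z^*)$, the integer point $(p+z)/2$ is again a counterexample. It is closer to $\operatorname{conv}(Z)$, a contradiction. ∎

**Example 10.** A $2$-template is given by $Z=\{0,1\}^2$, $z^*=(1,1)$, and $\ell_2=2z_1-2z_2$ with breakpoint $1$. Here $h=(\ell_2-1)_+-z_1$.

For $d=3$, take $\ell_2=5z_1-4z_2+2z_3$ with breakpoint $1$, and $\ell_3=-2z_1+2z_2+5z_3$ with breakpoints $1,4,8$. The set $Z$ consists of the following points, the last of which is $z^*$.

| $z$ | (0,1,0) | (0,1,1) | (0,0,0) | (0,0,1) | (1,0,0) | (1,0,1) | (1,1,2) | (1,1,1) |
|---|---|---|---|---|---|---|---|---|
| $\ell_2$ | −4 | −2 | 0 | 2 | 5 | 7 | 5 | 3 |
| $\ell_3$ | 2 | 7 | 0 | 5 | −2 | 3 | 10 | 5 |

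There are two consecutive integer points above each vertex of the unit square, which gives (T1). Property (T2) and separation can be read from the table.

Consider a combination of the basis functions that vanishes on $T$. Let $c_0$ be its coefficient of $z_3$, and let $c_1,\dots,c_4$ be those of the hinges in the order listed. Subtracting its values within the first three pairs of points yields
$$c_0+5c_2+3c_3=0,\qquad c_0+c_1+4c_2+c_3=0,\qquad c_0+2c_1+2c_2=0 .$$
Thus $(c_0,\dots,c_3)$ is a multiple of $(-8,3,1,1)$. The three points with $z_3=0$ then determine the coefficients of $1,z_1,z_2$, and the point $(1,1,2)$ determines $c_4$. The combination is therefore a multiple of
$$-12z_1-z_2-8z_3+3(\ell_2-1)_++(\ell_3-1)_++(\ell_3-4)_++(\ell_3-8)_+ .$$
This function has value $-10$ at $z^*$, which proves (T3).

With steps in place of hinges, the three equations become $c_0+c_3=0$, $c_0+c_1+c_2+c_3=0$, and $c_0+c_2=0$. The solution space is again one-dimensional, which proves (T4). So we have a separated $3$-template.

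The invertible affine map $z\mapsto(\ell_2+4,\ \ell_3+2,\ 6+z_1-z_2-3z_3)$ sends $T$ to the seven tight vectors $(x(W_1),x(W_2),x(W_3))$ of Example 3. Under this map, the basis functions are affine functions of the block vector. Hence (T3) gives the affine independence claimed there.

### 3.2 Doubling a Template

To pass from dimension $d$ to $d+1$, we replace each point of $Z$ by two consecutive points on a new axis. We tilt the old function $h$ slightly along this axis and compensate for the tilt by a convex function of one new form. The next lemma supplies this function.

**Lemma 11.** *Let $m\ge4$ and $\tau_1<\dots<\tau_m$. There are reals $\xi_1,\xi_2,\xi_3$ such that, for all $\xi_4,\dots,\xi_m$ with $\xi_i>\xi_{i-1}+1$ for $i\ge4$, there are $p_1<\dots<p_{m-1}$ with the following properties.*

1. *The points $p_q$ in $[\xi_i,\xi_i+1]$ are exactly $p_1$ for $i=1$, exactly $p_1,p_2$ for $i=2$, and exactly $p_{i-1}$ for $i\ge3$. They lie in the interior of the interval.*
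2. *Let $\mathcal G$ be the span of the functions $\xi$ and $(\xi-p_q)_+$, $q\in[m-1]$. The map $g\mapsto\big(g(\xi_i+1)-g(\xi_i)\big)_{i\in[m]}$ is a bijection from $\mathcal G$ to $\mathbb R^m$. All hinge coefficients of the preimage of $(\tau_1,\dots,\tau_m)$ are positive.*

*Proof.* Choose $\rho_1<\tau_1$, $\rho_2=\tau_2$, and $\tau_i<\rho_i<\tau_{i+1}$ for $i\ge3$, where $\tau_{m+1}=\infty$. Then $\rho_1<\dots<\rho_m$, and there are $\theta_1,\dots,\theta_m\in(0,1)$ with
$$\tau_1=(1-\theta_1)\rho_1+\theta_1\rho_2,\qquad \tau_2=(1-\theta_2)\rho_1+\theta_2\rho_3,\qquad \tau_i=(1-\theta_i)\rho_{i-1}+\theta_i\rho_i\quad(i\ge3).$$
For $\max\{\theta_1,1-\theta_3\}<L<1$, set
$$p_1=0,\qquad p_2=L,\qquad \xi_1=\theta_1-1,\qquad \xi_2=-(1-L)(1-\theta_2),\qquad \xi_3=L-1+\theta_3,$$
and set $p_{i-1}=\xi_i+1-\theta_i$ for $i\ge4$. Then Part 1 holds.

A function $g\in\mathcal G$ is determined by its successive slopes $\rho'_1,\dots,\rho'_m$. Its $m$ differences are
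$$(1-\theta_1)\rho'_1+\theta_1\rho'_2,\qquad L\rho'_2+(1-L)\big((1-\theta_2)\rho'_1+\theta_2\rho'_3\big),\qquad (1-\theta_i)\rho'_{i-1}+\theta_i\rho'_i\quad(i\ge3).$$
This linear map of $\rho'$ is injective for $L=1$, and hence for $L$ close to $1$. Fix such an $L$. The map sends $\rho$ to $\tau$, and the corresponding hinge coefficients are $\rho_{q+1}-\rho_q>0$. ∎

**Proposition 12.** *A $d$-template exists for every $d\ge2$.*

*Proof.* By Example 10, it suffices to turn a separated $d$-template with $d\ge3$ into a separated $(d+1)$-template. Let $m=2^d-1$, $T=\{z^1,\dots,z^m\}$, and $z^{m+1}=z^*$.

*Construction.* By (T2), all basis functions are affine near each point of $Z$. Separation and the positivity of the hinge coefficients imply
$$(\nabla h(z)-\nabla h(z'))^\top(z-z')>0\qquad\text{for distinct }z,z'\in T .$$
The gradients at the points of $T$ are therefore distinct. Choose $v\in\mathbb R^d$ such that the numbers $\tau_i=-\nabla h(z^i)^\top v$ are distinct, and number $T$ so that $\tau_1<\dots<\tau_m$.

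Take $\xi_1,\xi_2,\xi_3$ from Lemma 11. The vertices $z^1,z^2,z^3$ are affinely independent, so some affine function $\psi$ satisfies $\psi(z^i)=\xi_i$ for $i\le3$. Put
$$\xi(z,t)=\psi(z)+t,\qquad t_1=t_2=t_3=0 .$$
Choose integers $t_4,\dots,t_{m+1}$ such that the values $\xi_i=\xi(z^i,t_i)$ satisfy $\xi_i>\xi_{i-1}+1$ for $4\le i\le m+1$. Take $p_1,\dots,p_{m-1}$ from Lemma 11 and add $p_m=\xi_{m+1}+\frac12$.

The new point set is
$$Z'=\{(z^i,t_i),\ (z^i,t_i+1):i\in[m+1]\}.$$
Its distinguished point is $(z^*,t_{m+1})$, and $T'$ denotes the other points. For small $\varepsilon>0$, each old form $\ell_j$ is replaced by $\ell_j(z+\varepsilon tv)$ and keeps its breakpoints. The new form is the linear part of $\xi$, with hinges $(\xi(z,t)-p_q)_+$ for $q\in[m]$. This gives $E(d)+m=E(d+1)$ hinges.

*Property (T1).* An integer point of $\operatorname{conv}(Z')$ projects to a vertex $z^i$ of $\operatorname{conv}(Z)$. The face above $z^i$ is the unit segment between two points of $Z'$, which gives (T1).

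*Property (T2) and separation.* For small $\varepsilon$, both points above $z^i$ lie strictly on the same side of each old breakpoint as $z^i$. So (T2) holds for the old forms. For the new form, no point lies on a breakpoint, and the $m+1$ intervals contain, in this order,
$$\xi_1,\quad \xi_1+1,\quad \xi_3+1,\quad \xi_4+1,\quad\dots,\quad\xi_{m+1}+1 .$$
Points above different elements of $T$ differ in an old step. The two points above one element of $T$ differ in a new step by Lemma 11. The remaining point of $T'$ is the only one beyond $p_m$.

*Property (T3).* Consider the functions
$$H(z,t)=F(z+\varepsilon tv)+\varepsilon\,g(\xi(z,t))+\gamma\,(\xi(z,t)-p_m)_+ ,$$
where $F$ is a combination of the old basis functions, $g\in\mathcal G$, and $\gamma\in\mathbb R$. They are combinations of the new basis functions and depend on $2^{d+1}$ parameters.

Prescribing $H$ on $Z'$ is equivalent to prescribing the quantities on the left below. As $\varepsilon\to0$, these linear functions of $(F,g,\gamma)$ have the limits shown:
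$$\begin{aligned}
H(z^i,t_i)&\ \to\ F(z^i), && i\in[m+1],\\
\varepsilon^{-1}\big(H(z^i,t_i+1)-H(z^i,t_i)\big)&\ \to\ \nabla F(z^i)^\top v+g(\xi_i+1)-g(\xi_i), && i\in[m],\\
H(z^*,t_{m+1}+1)-H(z^*,t_{m+1})&\ \to\ \gamma/2 .
\end{aligned}$$
The limit map is block triangular. It is invertible by the old (T3) and Lemma 11. For small $\varepsilon$, the new basis functions thus span all functions on $Z'$, and so they are independent.

In (T3), the three lines must equal $(0,\dots,0,-1)$, $(0,\dots,0)$, and $1$. In the limit, this forces $F=h$, $g(\xi_i+1)-g(\xi_i)=\tau_i$, and $\gamma=2$. Here $\gamma$ and all hinge coefficients of $F$ and $g$ are positive. They remain positive for small $\varepsilon$.

*Property (T4).* Let a combination of $1,z_1,\dots,z_d,t$ and the steps vanish on $T'$. Let $c_0$ be its coefficient of $t$, and let $c_q$ be that of the step at $p_q$. Subtracting the values at the two points above $z^i$, for $i\in[m]$, gives
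$$c_0+c_1=0,\qquad c_0+c_1+c_2=0,\qquad c_0+c_{i-1}=0\quad(3\le i\le m).$$
Hence $c_0=\dots=c_{m-1}=0$. By the old (T4), the coefficients of $1,z_1,\dots,z_d$ and the old steps now lie in a one-dimensional space. The last point of $T'$ determines $c_m$. The $2^{d+1}$ functions therefore have rank $2^{d+1}-1=|T'|$ on $T'$. ∎

### 3.3 Proof of Theorem 7

Fix a $\sigma$-template and write $E=E(\sigma)$. All constants below may depend on this template, but not on $n$.

**Normalizing the Template.** By Observation 8, we may assume that $\ell_2,\dots,\ell_\sigma$ are integral and linearly independent. Using the Hermite normal form, we may also assume that $\ell_j$ depends only on $z_1,\dots,z_{j-1}$.

Since $z^*$ is a vertex, there is an integral linear form $s$ that satisfies $s(z)>s(z^*)$ on $T$ and has a nonzero coefficient at $z_\sigma$. Then $s,\ell_2,\dots,\ell_\sigma$ are linearly independent, and we can write
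$$h=\lambda_0+\lambda s+\sum_{j=2}^\sigma\lambda_j\ell_j+\sum_{e=1}^Ec_e(\ell_{j_e}-b_e)_+ .\tag{1}$$
Choose $\bar z=(0,\dots,0,\pm1)$ with $s(\bar z)>0$. Lemma 9 gives $0\le h(z^*+\bar z)=-1+\lambda s(\bar z)$. Hence $\lambda>0$.

**Getting the Knapsack.** For a large integer $N$, let
$$k_j(z)=N\ell_j(z)+z_j,\qquad j=2,\dots,\sigma .$$
The forms $z_1,k_2,\dots,k_\sigma$ have an integral triangular matrix with unit diagonal. Thus $-s=u_1z_1+\sum_{j\ge2}u_jk_j$ with integers $u_j$, and
$$w_1:=|u_1|=|\det(s,k_2,\dots,k_\sigma)|=\Theta(N^{\sigma-1}).\tag{2}$$
For $j\ge2$, choose the integer $q_j$ with $w_j:=u_j+q_jw_1\in[jw_1,(j+1)w_1)$. Put
$$k_1=\operatorname{sgn}(u_1)z_1-\sum_{j\ge2}q_jk_j .$$
Then $0<w_1<\dots<w_\sigma$, the map $(k_1,\dots,k_\sigma)$ is a bijection of $\mathbb Z^\sigma$, and
$$\sum_{j=1}^\sigma w_jk_j=-s .\tag{3}$$

On $Z$, we have $k_j=O(N)$ for $j\ge2$. Since $w_j/w_1\le\sigma+1$, equation (3) gives the same for $k_1$. Fix an integer $R$ such that $|k_j(z)|<RN$ for all $j$, all $z\in Z$, and all large $N$. Set $\kappa_j=RN+k_j$.

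Given $n$, let $N=\lfloor n/(2R\sigma)\rfloor$. Distribute the $n$ items over ordered classes $W_j$ of weight $w_j$, each of size at least $2RN$. The capacity is
$$\beta=RN\sum_{j}w_j-s(z^*)-1 .$$
Every $x\in\{0,1\}^n$ determines a unique $z\in\mathbb Z^\sigma$ with $x(W_j)=\kappa_j(z)$ for all $j$. By (3),
$$x\in K^{a,\beta}\iff s(z)>s(z^*).\tag{4}$$
For $z\in Z$, we have $0<\kappa_j(z)<|W_j|$. Let $x^z$ select the first $\kappa_j(z)$ items of each class. The points $x^z$ with $z\in T$ are feasible, which also shows $w_j\le\beta$.

**Getting the Facets.** Fix a small constant $\eta>0$. Call $B\in\mathbb Z^E$ *admissible* if $|B_e-Nb_e|\le\eta N$ for all $e$. For large $N$ and admissible $B$, Observation 8 shows that the forms $k_j/N$ with breakpoints $B_e/N$ define a template on $Z$.

Write its function $h_B$ as in (1), with coefficients $\lambda^B,\lambda_j^B,c_e^B$. By continuity, these are bounded, and $\lambda^B$ and the $c_e^B$ are bounded below by a positive constant. Substituting (3), we obtain
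$$-h_B(z)=\sum_{j=1}^\sigma f_j(\kappa_j(z))-\delta ,\tag{5}$$
with a constant $\delta$ and concave piecewise linear functions $f_j$ satisfying $f_j(0)=0$. The slope of $f_j$ drops by $c_e^B/N$ at the integer $RN+B_e$ whenever $j_e=j$, and it changes nowhere else. By (T2), these integers lie strictly between $0$ and $|W_j|$. Every slope of $f_j$ equals
$$\lambda^Bw_j+O(1/N).\tag{6}$$

Give the $p$-th item of $W_j$ the coefficient $f_j(p)-f_j(p-1)$. The resulting inequality $\alpha^\top x\le\delta$ has $\sigma+E=2^\sigma-1$ blocks. The coefficients of the blocks within one class strictly decrease. By (6), all coefficients are positive and those of different classes differ, since the $w_j$ are distinct positive integers. So there are exactly $2^\sigma-1$ different coefficients.

By concavity, every binary $x$ satisfies $\alpha^\top x\le\sum_jf_j(x(W_j))$. Together with (4), (5), and Lemma 9, this proves validity. The points $x^z$ with $z\in T$ are tight, and by (T2) every block is split by one of them.

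On $Z$, each $\kappa_j(z)$ and each $(k_{j_e}(z)-B_e)_+$ is a sum of entries of the block vector $y(x^z)$. All basis functions are thus affine functions of $y(x^z)$. By (T3), the $2^\sigma$ vectors $y(x^z)$ are affinely independent. Those with $z\in T$ therefore span a hyperplane, and Lemma 2 shows that the inequality defines a facet.

The block sizes, listed within each class by decreasing coefficient, determine $B$. Different admissible vectors thus give non-equivalent facets. There are at least $(\eta N)^E$ of them, which proves Part 1.

**Getting Large Coefficients.** It remains to find an admissible $B$ for which Cramer's rule involves no substantial cancellation. Let $\chi_e$ be the $e$-th step. Consider the matrix $M(X)$ with rows indexed by $z\in T$ and columns
$$1,\ z_1,\dots,z_\sigma,\qquad \chi_e(z)\big(k_{j_e}(z)-X_e\big)\quad(e\in[E]),$$
where $X_1,\dots,X_E$ are indeterminates. Its maximal minors are integer polynomials of degree at most one in each $X_e$, with coefficients bounded by $N^{O(1)}$. Let $\Gamma$ be the greatest common divisor of all coefficients of all these minors.

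In each minor, consider the product of the variables of its columns. Its coefficient is, up to sign, the corresponding minor of the matrix of the functions in (T4) on $T$. These numbers do not depend on $N$, and one of them is nonzero. Hence $\Gamma=O(1)$.

Let $\mu_e$ be the minor that omits the column of hinge $e$. It does not involve $X_e$. For admissible $B$, dividing the hinge columns of $M(B)$ by $N$ gives the matrix of the perturbed basis functions on $T$. For the unperturbed template, the kernel of this matrix is spanned by the coefficient vector of $h$. Since $c_e\ne0$, its minor omitting hinge $e$ is nonzero. If $\eta$ is small enough, continuity gives
$$|\mu_e(B)|=\Omega(N^{E-1})\qquad\text{for all admissible }B.\tag{7}$$

We now substitute admissible values $B_1,\dots,B_E$ one at a time, keeping the greatest common divisor of all coefficients equal to $\Gamma$. Suppose that $B_1,\dots,B_{e-1}$ have been substituted. As polynomials in $X_{e+1},\dots,X_E$, the minors have coefficients $\Gamma(A_\nu+A'_\nu X_e)$, where the integers $A_\nu,A'_\nu$ are jointly coprime. By (7), the minor $\mu_e$ supplies an index $\nu$ with $A'_\nu=0$ and $C:=|A_\nu|\ne0$. Moreover, $C\le N^{O(1)}$.

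A prime $p$ that divides all numbers $A_\nu+A'_\nu B_e$ must divide $C$. It does so for at most one residue of $B_e$ modulo $p$, since otherwise it would divide all $A_\nu$ and $A'_\nu$. Let $C$ have $\omega$ distinct prime divisors. By inclusion–exclusion, at least
$$\eta N\,2^{-\omega}-2^{\omega}$$
admissible values of $B_e$ avoid all these residues. The number $2^\omega$ is at most the number of divisors of $C$, which is $N^{o(1)}$. A suitable $B_e$ thus exists for large $N$.

For the resulting $B$, the signed maximal minors of $M(B)$, divided by $\Gamma$, form a primitive integer vector that spans the kernel of $M(B)$.

Suppose that $\vartheta\alpha$ is integral for some $\vartheta>0$. Then $\vartheta\delta$ is an integer as well. By (5), $\vartheta h_B$ is an integer combination of $1,z_1,\dots,z_\sigma$ and the functions $(k_{j_e}-B_e)_+$, and it vanishes on $T$. Its hinge coefficient $\vartheta c_e^B/N$ is therefore a nonzero integer multiple of $\mu_e(B)/\Gamma$. By (7), we get $\vartheta=\Omega(N^E)$. Finally, (2) and (6) give, for every item $i$,
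$$\vartheta\alpha_i=\Omega(N^{E+\sigma-1})=\Omega\big(n^{2^\sigma-2}\big).$$
This proves Part 2. ∎

## 4 Consequences for Cutting Planes

We return to the setting of [9], in which one lists the classes of inequalities once and separates each of them by sorting. By Theorem 1, this scheme extends to the entire knapsack polytope.

**Corollary 13.** *Fix $\sigma\ge2$. In time $n^{E(\sigma)}\cdot\operatorname{poly}(\log n,\log\beta)$, one can compute a list of valid inequalities, encoded by their blocks, that represents every class of nontrivial facets of $P^{a,\beta}$. Given the list, a point can be separated from $P^{a,\beta}$ with $n^{E(\sigma)}\cdot\operatorname{poly}(\log n)$ arithmetic operations.*

*Proof.* Go through the partitions in the proof of Theorem 1(3). The integer points with a given label form a box. In each box, find a heaviest feasible point, if there is one. This is an integer program in fixed dimension and can be solved in polynomial time [11]. By Lemma 5, the polylogarithmically many points found include all vertices of $y(P^{a,\beta})$. Its facets are obtained by trying all subsets of $r$ points.

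To separate a point $\hat x$, check the variable bounds, sort each weight class by non-increasing value, and compute prefix sums. Each listed inequality can then be evaluated with $O(1)$ operations. As in [9], a class contains a violated inequality if and only if its non-increasing representative is violated by the sorted point. ∎

The same count shows how small a part of this list the LCIs can be.

**Corollary 14.** *For fixed $\sigma$, the facets obtained by sequentially lifting minimal covers form at most $n^{\sigma+o(1)}$ classes. For $\sigma\ge3$, they are a vanishing fraction of the facet classes of the knapsacks in Theorem 7.*

*Proof.* Let $C$ be a minimal cover, and let $\pi_i$ be the largest $q$ such that the $q$ heaviest items of $C$ together weigh at most $a_i$. A sequential lifting has coefficient $1$ on $C$, and coefficient $\pi_i$ or $\pi_i+1$ on every other item $i$ [2].

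The value $\pi_i$ is constant on each weight class, and it is $0$ or $1$ if the class meets $C$. Every class therefore contains at most two blocks. The proof of Theorem 1(3) then needs at most $\sigma$ cut positions, whereas $E(\sigma)>\sigma$ for $\sigma\ge3$. ∎

**Conclusions.** The facets of a sparse knapsack are sparse, and $\sigma$ weights give rise to exactly $2^\sigma-1$ coefficients in the worst case. For fixed $\sigma$, both the size of the coefficients and the number of facet classes are polynomial in $n$, with exact exponents $2^\sigma-2$ and $2^\sigma-\sigma-1$.

We have not determined the polylogarithmic factor in the number of classes. Moreover, the extremal facets of Section 3 are nearly parallel to the knapsack constraint by (6), so their number need not reflect their value as cutting planes. It would be interesting to test how much of the gap left by LCIs is closed by facets with few blocks.
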